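\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A short existence proof for the portfolio equation]{A short existence proof for the semilinear equation of portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zawisza proved that the semilinear equation of the finite horizon consumption--investment problem with stochastic factors has a positive classical solution which is bounded and has a bounded gradient. We derive this theorem from textbook linear theory and two applications of the maximum principle, one for the solution and one for its increments. The proof uses no stochastic control and has no case distinctions. It also shows that the sign conditions on the quadratic gradient term can be dropped. The equations of stochastic differential utility and robust portfolio choice are covered as well.
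\end{abstract}

\maketitle

\section{Introduction}

When asset prices depend on a stochastic factor, many problems of consumption, investment and hedging reduce to one semilinear parabolic equation. It contains a term quadratic in the gradient, a power of the unknown function and a drift which may be unbounded. Verification arguments call for a classical solution with a global gradient bound. The pure investment problem was studied by Pham \cite{Pham}, and consumption in general factor models with smoother coefficients by Hata, Nagai and Sheu \cite{Hata}. Our subject is the theorem of Zawisza \cite[Theorem 4.1]{Zawisza}, which provides such a solution for Lipschitz coefficients in every dimension.

The proof in \cite{Zawisza} begins with a power substitution, which leaves two ranges of the exponent. The equation is then written as an HJB equation with restricted controls, in the manner of Fleming and McEneaney \cite{Fleming}, and solved by the nonlinear existence theorem \cite[Theorem 2.3]{Zawisza2}. The solution is represented as the value of a control problem in one range and of a game in the other. Finally, a weighted estimate for controlled diffusions bounds the gradient and shows that the restriction is inactive.

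There is also an analytic route to gradient bounds, in which the solution is compared at two points. It goes back to Kruzhkov \cite{Kruzhkov} and to Ishii and Lions \cite{Ishii}. The works of this kind closest to ours are those of Porretta and Priola \cite{Porretta} and Chaintron \cite{Chaintron}. The first proves global Lipschitz estimates for viscosity solutions, allowing unbounded coefficients and superlinear gradient terms. The second constructs classical solutions of linear growth to HJB equations with quadratic gradient growth, but without the power term. It combines an existence theorem for compact control sets with two successive two-point arguments.

We keep from \cite{Zawisza} the plan of truncating the nonlinearity and then showing that the truncation is inactive. The gradient is bounded by the Ishii--Lions method, with a penalty at infinity as in \cite{Porretta} and with the logarithmic barrier familiar from boundary gradient estimates \cite[Section 14.1]{Gilbarg}. None of these devices is new. Our contribution is a short and complete proof built from them, with the following features.
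\begin{enumerate}
\item All exponents and both sets of assumptions in \cite{Zawisza} are handled at once. After taking logarithms the power term is monotone, whatever the exponent.
\item The gradient bound is one calculus computation at a maximum point. It needs no stochastic analysis, viscosity theory or matrix square roots.
\item No result on nonlinear equations is quoted. We use only Schauder's fixed point theorem and classical facts about a linear operator with bounded coefficients and no lower order terms.
\item The matrix in the quadratic term may have any sign.
\end{enumerate}

Section 2 introduces the equation and its logarithmic form. Section 3 contains the two estimates, and Section 4 the main result, Theorem \ref{main}. The extensions are in Section 5.

\section{The equation}

Fix $T>0$, $k\in\R$ and $\theta\ge0$. We write $^*$ for transposition, $D$ for differentiation in $x$, and
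\[
Pu:=u_t+\tfrac12\Tr(\Sigma(x)D^2u).
\]
The problem is
\begin{equation}\label{eqG}
PG+\frac{1}{2G}(DG)^*A(x)DG+b^*(x)DG+\theta(1-k)G^k+h(x)G=0,\qquad G(\cdot,T)=\beta,
\end{equation}
where the equation is to hold in $\R^n\times[0,T)$. A solution is called classical if it belongs to $C^{2,1}(\R^n\times[0,T))\cap C(\R^n\times[0,T])$. Our assumptions are as follows.

\smallskip
{\it (A1)} $b:\R^n\to\R^n$ and $h:\R^n\to\R$ are Lipschitz, and $h$ is bounded.

{\it (A2)} $\beta:\R^n\to\R$ is bounded and Lipschitz, and $\inf\beta>0$.

{\it (A3$^\circ$)} $\Sigma$ and $A$ are bounded Lipschitz functions with values in the symmetric $n\times n$ matrices, and $\Sigma\ge\varepsilon I$ for some $\varepsilon>0$.
\smallskip

The first two are those of \cite{Zawisza}. Condition {\it (A3)} of that paper adds to {\it (A3$^\circ$)} the requirement $A\ge\varepsilon I$. Its alternative {\it (A3')} adds instead $\mu\Sigma+A\ge\varepsilon I$ for some $\mu\in(0,1)$. We need neither addition.

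The function $g:=\log\beta$ is bounded and Lipschitz. Using the operator norm for matrices, we fix $L$ such that for all $x,y\in\R^n$
\begin{equation}\label{const}
\varepsilon I\le\Sigma(x)\le LI,\qquad \|\Sigma(x)-\Sigma(y)\|\le L|x-y|,\qquad |g(x)-g(y)|\le L|x-y|.
\end{equation}
We make the usual substitution $G=e^u$ (cf.\ \cite{Hata,Pham}). Since $DG=G\,Du$ and $D^2G=G\,(D^2u+Du(Du)^*)$, problem \eqref{eqG} becomes
\begin{equation}\label{equ}
Pu+H(x,u,Du)=0,\qquad u(\cdot,T)=g,
\end{equation}
with the locally Lipschitz Hamiltonian
\[
H(x,z,p):=\tfrac12p^*(\Sigma(x)+A(x))p+b^*(x)p+\theta(1-k)e^{(k-1)z}+h(x).
\]
Only two further properties of $H$ will be used.

\begin{lem}\label{structure}
There is $\kappa>0$ such that for all $x$
\begin{equation}\label{H1}
\sgn(z)\,H(x,z,0)<\kappa,\qquad z\ne0.
\end{equation}
For every $M>0$ there is $K>0$ such that for all $p,q$
\begin{equation}\label{H2}
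H(x,z,p)-H(y,z',q)\le K\bigl(1+|p|^2+|q|^2+|x|\,|p-q|\bigr),\qquad |x-y|\le1,\quad |z|,|z'|\le M.
\end{equation}
\end{lem}

\begin{proof}
The function $(1-k)e^{(k-1)z}$ is nonincreasing in $z$ for every $k$, so \eqref{H1} holds with $\kappa=1+\theta|1-k|+\|h\|_\infty$. If $L_b$ is the Lipschitz constant of $b$ and $|x-y|\le1$, then
\begin{equation}\label{drift}
|b^*(x)p-b^*(y)q|\le\bigl(|b(0)|+L_b|x|\bigr)|p-q|+L_b|q|.
\end{equation}
For $|z|\le M$, the other terms of $H(x,z,p)$ are bounded in absolute value by a constant times $1+|p|^2$. This gives \eqref{H2}.
\end{proof}

\section{Pointwise estimates}

In this section we consider
\begin{equation}\label{eqF}
Pu+F(x,u,Du)=0,\qquad u(\cdot,T)=g,
\end{equation}
where $F$ will later be a truncation of $H$. We first construct a solution with an explicit bound, and then estimate its gradient.

Let $B_m=\{|x|<m\}$, $Q_m=B_m\times[0,T)$ and $\ell=n+3$. Denote by $W_m$ the Sobolev space of functions $v$ with $v,v_t,Dv,D^2v\in L^\ell(Q_m)$, and by $E_m$ the Banach space of functions $v$ with $v,Dv\in C(\overline Q_m)$. Under \eqref{const} the linear operator $P$ has the following classical properties.

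\smallskip
{\it (L1)} The problem $Pw=0$, $w(\cdot,T)=g$ has a classical solution with $|w|\le\|g\|_\infty$, and $w$, $Dw$ are locally H\"older continuous for $t<T$ \cite[Chapter 1, Theorem 12, and Chapters 2, 3]{Friedman}.

{\it (L2)} For $f\in L^\ell(Q_m)$ there is a unique $v\in W_m$ with $Pv=f$ in $Q_m$ and $v=0$ on $\overline Q_m\setminus Q_m$. It satisfies $\|v\|_{W_m}\le C_m\|f\|_{L^\ell(Q_m)}$ \cite[Theorem IV.9.1]{LSU}.

{\it (L3)} If $v\in W_{m+1}$ and $v(\cdot,T)=0$, then $\|v\|_{W_m}\le C_m\bigl(\|Pv\|_{L^\ell(Q_{m+1})}+\|v\|_{L^\ell(Q_{m+1})}\bigr)$ \cite[Section IV.10]{LSU}.

{\it (L4)} The space $W_m$ is compactly embedded in $E_m$, and $v$, $Dv$ are H\"older continuous for $v\in W_m$ \cite[Lemma II.3.3]{LSU}. If moreover $Pv$ is locally H\"older continuous in $Q_m$, then $v\in C^{2,1}(Q_m)$ (apply \cite[Theorem IV.5.2]{LSU} and the uniqueness in {\it (L2)} to $v$ times a cut-off function).

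\begin{prop}\label{existence}
Let $F$ be locally Lipschitz, bounded on $B_m\times\R\times\R^n$ for every $m$, and satisfy \eqref{H1}. Then \eqref{eqF} has a classical solution with $|u|\le M:=\|g\|_\infty+\kappa T$.
\end{prop}

\begin{proof}
Take $w$ from {\it (L1)}. Map $v\in E_m$ to the solution given by {\it (L2)} for $f=-F(x,w+v,Dw+Dv)$. Since $F$ is bounded over $B_m$, this map of $E_m$ into itself is continuous by dominated convergence, and its range is relatively compact by {\it (L4)}. Schauder's theorem gives a fixed point $v_m$. By {\it (L4)}, the function $u_m:=w+v_m$ belongs to $C^{2,1}(Q_m)\cap C(\overline Q_m)$. It solves the differential equation in \eqref{eqF} in $Q_m$ and equals $w$ on $\overline Q_m\setminus Q_m$.

Suppose that the maximum of $u_m-\kappa(T-t)$ over $\overline Q_m$ exceeds $\|g\|_\infty$. Then it is attained at a point of $Q_m$, where $u_m>0$, $Du_m=0$ and $Pu_m\le-\kappa$. At that point $F(x,u_m,0)\ge\kappa$, contrary to \eqref{H1}. The same argument applies to $-u_m$, so $|u_m|\le M$.

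For fixed $j$, the functions $v_m$ and $Pv_m$ are therefore bounded on $Q_{j+1}$ uniformly in $m>j$. By {\it (L3)} and {\it (L4)}, a diagonal subsequence of $(v_m)$ converges weakly in every $W_j$ and strongly in every $E_j$. Its limit $v$ is continuous on $\R^n\times[0,T]$, vanishes at $t=T$ and satisfies $Pv=-F(x,w+v,Dw+Dv)$. By {\it (L4)}, $u:=w+v$ is a classical solution, and $|u|\le M$.
\end{proof}

The next lemma is the heart of the proof. We compare the increments of $u$ with a function $\omega$ satisfying $\omega''=-\gamma(\omega')^2$. At a point of contact the diffusion then contributes $-\varepsilon\gamma(\omega')^2$, which for large $\gamma$ outweighs a quadratic gradient term of either sign.

\begin{lem}\label{gradient}
Given $K,M>0$, put
\begin{equation}\label{R}
\gamma:=\frac{1+2nL+7K}{\varepsilon},\qquad a:=1+L+\frac{4LM}{\varepsilon},\qquad R:=ae^{2\gamma M}.
\end{equation}
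If $F$ satisfies \eqref{H2} with these $K,M$, and $u$ is a classical solution of \eqref{eqF} with $|u|\le M$, then $|Du|\le R$.
\end{lem}

\begin{proof}
Let $\omega(r):=\gamma^{-1}\log(1+\gamma Rr)$ for $r\ge0$, and $\rho(x):=\frac12\log(1+|x|^2)$. Then
\[
\omega'=Re^{-\gamma\omega},\qquad \omega''=-\gamma(\omega')^2,\qquad |D\rho|\le1,\qquad |x|\,|D\rho|\le1,\qquad D^2\rho\le I.
\]
We show that for every $\delta\in(0,1]$
\[
\Phi(x,y,t):=u(x,t)-u(y,t)-\omega(|x-y|)-\delta\rho(x)\le0 .
\]
Since $\omega(r)\le Rr$, the lemma follows on letting $\delta\to0$.

Suppose not. As $\Phi\to-\infty$ uniformly in $t$ when $|x|+|y|\to\infty$, it has a positive maximum at some point $(x,y,t)$. Clearly $r:=|x-y|>0$. Put $\nu:=(x-y)/r$ and $\lambda:=\omega'(r)$. From $\omega(r)<2M$ we get $\lambda\ge a\ge1$, and by concavity
\[
ar\le\omega(r)<u(x,t)-u(y,t)\le2M.
\]
Hence $t<T$, because $a\ge L$ and $g$ is $L$-Lipschitz. Moreover $r\le2M/a\le\varepsilon/(2L)\le1$.

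The first order conditions at the maximum, valid also when $t=0$, are
\begin{equation}\label{first}
u_t(x,t)-u_t(y,t)\le0,\qquad Du(x,t)=\lambda\nu+\delta D\rho(x),\qquad Du(y,t)=\lambda\nu.
\end{equation}
Let $X:=D^2u(x,t)-\delta D^2\rho(x)$ and $Y:=-D^2u(y,t)$. For $\xi,\zeta\in\R^n$, the second derivative of $s\mapsto\Phi(x+s\xi,y+s\zeta,t)$ at $s=0$ is nonpositive, that is,
\[
\xi^*X\xi+\zeta^*Y\zeta\le(\xi-\zeta)^*\Bigl[-\gamma\lambda^2\nu\nu^*+\frac\lambda r(I-\nu\nu^*)\Bigr](\xi-\zeta).
\]
Choosing first $\xi=\zeta$, then $\xi=-\zeta=\nu$, and finally $\zeta=0$ or $\xi=0$, we obtain
\[
X+Y\le0,\qquad \nu^*(X+Y)\nu\le-4\gamma\lambda^2,\qquad X\le\frac\lambda rI,\qquad Y\le\frac\lambda rI.
\]
Set $S:=\Sigma(x)-LrI$. By \eqref{const} we have $S\ge\frac\varepsilon2I\ge\frac\varepsilon2\nu\nu^*$ and $0\le\Sigma(y)-S\le2LrI$. The product of two nonnegative definite matrices has nonnegative trace, so
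\begin{equation}\label{second}
\begin{split}
\Tr\bigl(\Sigma(x)X+\Sigma(y)Y\bigr)&=\Tr\bigl(S(X+Y)\bigr)+Lr\Tr X+\Tr\bigl((\Sigma(y)-S)Y\bigr)\\
&\le-2\varepsilon\gamma\lambda^2+nL\lambda+2nL\lambda .
\end{split}
\end{equation}
Now subtract the equation at $(y,t)$ from the equation at $(x,t)$. Using \eqref{first} and \eqref{H2}, then \eqref{second} and $\lambda\ge1$, we find
\begin{align*}
0&\le\tfrac12\Tr\bigl(\Sigma(x)X+\Sigma(y)Y\bigr)+\tfrac\delta2\Tr\bigl(\Sigma(x)D^2\rho(x)\bigr)+K\bigl(1+(\lambda+1)^2+\lambda^2+1\bigr)\\
&\le-\varepsilon\gamma\lambda^2+\tfrac32nL\lambda+\tfrac12nL+7K\lambda^2\\
&\le(-\varepsilon\gamma+2nL+7K)\lambda^2=-\lambda^2,
\end{align*}
a contradiction.
\end{proof}

\section{Main theorem}

Each of the conditions {\it (A3)} and {\it (A3')} implies {\it (A3$^\circ$)}, so the following result contains \cite[Theorem 4.1]{Zawisza}.

\begin{thm}\label{main}
Let $k\in\R$ and $\theta\ge0$, and assume (A1), (A2) and (A3$^\circ$). Then problem \eqref{eqG} has a positive solution $G\in C^{2,1}(\R^n\times[0,T))\cap C(\R^n\times[0,T])$ such that $G$, $1/G$ and $DG$ are bounded.
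\end{thm}

\begin{proof}
Take $\kappa$ from Lemma \ref{structure} and put $M:=\|g\|_\infty+\kappa T$. For this $M$ take $K$ from the same lemma, and define $R$ by \eqref{R}. Let $\pi_c$ denote the nearest point projection onto the closed ball of radius $c$ about the origin, in $\R$ or in $\R^n$, and set
\[
F(x,z,p):=H(x,\pi_Mz,\pi_Rp).
\]
This function is locally Lipschitz and bounded on every $B_m\times\R\times\R^n$. It satisfies \eqref{H1} and \eqref{H2} with the same constants as $H$, because
\[
\sgn(\pi_Mz)=\sgn(z),\qquad |\pi_Rp|\le|p|,\qquad |\pi_Rp-\pi_Rq|\le|p-q|.
\]
Proposition \ref{existence} gives a classical solution $u$ of \eqref{eqF} with $|u|\le M$, and Lemma \ref{gradient} gives $|Du|\le R$. Thus $F(x,u,Du)=H(x,u,Du)$, and $u$ solves \eqref{equ}. Consequently $G=e^u$ solves \eqref{eqG}, with
\[
e^{-M}\le G\le e^M,\qquad |DG|\le Re^M. \qedhere
\]
\end{proof}

\section{Extensions}

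Stochastic differential utility leads to a coefficient $\theta$ depending on $x$, and robust portfolio choice to a minimum or a maximum over a compact set $\Gamma\subset\R^l$. Both situations, treated in \cite[Theorems 5.1 and 5.2]{Zawisza}, are included in the problem
\begin{equation}\label{robust}
\begin{gathered}
PG+\frac1{2G}(DG)^*A(x)DG+\iota\min_{\eta\in\Gamma}\bigl(b^*(x,\eta)DG+h(x,\eta)G\bigr)+\theta(x)(1-k)G^k=0,\\
G(\cdot,T)=\beta,
\end{gathered}
\end{equation}
where $\iota\in\{-1,1\}$. In place of {\it (A1)} we assume:

\smallskip
{\it (A1')} $b$ and $h$ are continuous on $\R^n\times\Gamma$ and Lipschitz in $x$ uniformly in $\eta$, $h$ is bounded, and $\theta:\R^n\to[0,\infty)$ is bounded and Lipschitz.

\begin{thm}
Under (A1'), (A2) and (A3$^\circ$), the conclusion of Theorem \ref{main} holds for problem \eqref{robust}.
\end{thm}

\begin{proof}
The substitution $G=e^u$ gives \eqref{equ} with the locally Lipschitz Hamiltonian
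\[
H(x,z,p)=\tfrac12p^*(\Sigma(x)+A(x))p+\iota\min_{\eta\in\Gamma}\bigl(b^*(x,\eta)p+h(x,\eta)\bigr)+\theta(x)(1-k)e^{(k-1)z}.
\]
It satisfies \eqref{H1} with $\kappa=1+\|\theta\|_\infty|1-k|+\|h\|_\infty$. It also satisfies \eqref{H2}, since \eqref{drift} holds uniformly in $\eta$ and $|\min f_1-\min f_2|\le\max|f_1-f_2|$. The proof of Theorem \ref{main} used nothing else about $H$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Chaintron} L.-P. Chaintron, \emph{Existence and global Lipschitz estimates for unbounded classical solutions of a Hamilton--Jacobi equation}, arXiv:2309.11813 (2023).

\bibitem{Fleming} W. H. Fleming, W. M. McEneaney, \emph{Risk-sensitive control on an infinite time horizon}, SIAM J. Control Optim. 33 (1995), 1881--1915.

\bibitem{Friedman} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, Englewood Cliffs, 1964.

\bibitem{Gilbarg} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, Berlin, 1983.

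\bibitem{Hata} H. Hata, H. Nagai, S. J. Sheu, \emph{An optimal consumption problem for general factor models}, SIAM J. Control Optim. 56 (2018), 3149--3183.

\bibitem{Ishii} H. Ishii, P.-L. Lions, \emph{Viscosity solutions of fully nonlinear second-order elliptic partial differential equations}, J. Differential Equations 83 (1990), 26--78.

\bibitem{Kruzhkov} S. N. Kruzhkov, \emph{Nonlinear parabolic equations in two independent variables}, Trudy Moskov. Mat. Obshch. 16 (1967), 329--346.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Transl. Math. Monogr. 23, Amer. Math. Soc., Providence, 1968.

\bibitem{Pham} H. Pham, \emph{Smooth solutions to optimal investment models with stochastic volatilities and portfolio constraints}, Appl. Math. Optim. 46 (2002), 55--78.

\bibitem{Porretta} A. Porretta, E. Priola, \emph{Global Lipschitz regularizing effects for linear and nonlinear parabolic equations}, J. Math. Pures Appl. 100 (2013), 633--686; arXiv:1111.1748.

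\bibitem{Zawisza2} D. Zawisza, \emph{Existence results for Isaacs equations with local conditions and related semilinear Cauchy problems}, Ann. Polon. Math. 121 (2018), 175--196.

\bibitem{Zawisza} D. Zawisza, \emph{On the parabolic equation for portfolio problems}, arXiv:2003.13317 (2020).

\end{thebibliography}
\end{document}
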